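# Asymptotically Optimal Multistage Group Testing under Dilution at Low Prevalence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Pooling saves tests, but it dilutes every sample in the pool. Work on dilution has mostly tuned the group size of particular protocols, leaving open how well an arbitrary protocol can do. We answer this question as the prevalence $p$ tends to zero, for a fixed false negative rate and independent test errors. Our main theorem covers every assay whose response depends only on the size and infection status of the pool, degrades with the size $g$, and loses capacity no faster than $g^{-d}$ for some $d<1$. It gives the optimal number of tests with its leading constant for each fixed number of stages, and up to a constant factor for any number of stages.

In Hwang's dilution model with a fixed exponent $0<d<1$, the optimum with $r$ stages is of order $p^{1-d}\log^{(r)}(1/p)$ tests per person, where $\log^{(r)}$ is the $r$-fold logarithm. Each extra stage therefore saves an unbounded factor. We prove the same law for semi-quantitative qPCR tests with a sigmoid detection curve of exponent $d<1$, finitely many viral loads and fixed $Ct$ thresholds. There, the thresholds affect only the constant.

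## INTRODUCTION

Group testing (GT) screens a population by testing pools of samples [1]. At low prevalence the most useful pools are large, and large pools are the ones in which an infection is most easily missed. Hwang [2] modelled this conflict in 1976 by letting the sensitivity fall roughly as a power of the pool size, and he optimized Dorfman's protocol for that model. Later studies evaluated specific protocols using measured viral loads [3, 4].

Nambiar et al. [5] combined dilution with semi-quantitative group testing (SQGT) [6]. They fitted a sigmoid false negative rate (FNR) to SARS-CoV-2 data and proposed a scheme in which pools are scored by two $Ct$ thresholds and risky individuals are retested. They also remarked that pooling in the second stage would save further tests, and that additional thresholds bring diminishing returns. Their work raises a basic question: how few tests can any scheme use under dilution, and how much of the saving comes from thresholds and how much from stages?

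The information theory of GT [7] gives sharp answers when the noise does not depend on the pool size. If a small fraction of errors is allowed, one stage is then asymptotically as good as full adaptivity [8, 9]. The "dilution noise" of [10, 11] is also independent of the pool size, because adding healthy samples does not change a test. The closest work with size-dependent noise is by Kaspi, Shayevitz and Javidi [12]. They search for one target, with noise that is a fixed continuous function of the fraction of the space probed. They show that two search phases attain the optimal rate, and they propose multiple targets as a further direction.

We show that under dilution the optimal cost is a Riemann sum of the reciprocal capacity of the assay, with one term per stage (Theorem 1). This determines the asymptotic optimum in Hwang's model for every fixed number of stages (Corollaries 2 and 3). For the sigmoid model of [5], individual retesting loses a factor of order $\log(1/p)/\log\log(1/p)$ against a pooled second stage, and no fixed set of thresholds recovers this loss (Theorem 4).

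Our schemes combine known ideas: threshold decoding of random designs [8, 10, 13, 14], narrowing a search to reduce its noise [12], and isolating infected individuals before identifying them with a channel code [15]. Iterated logarithms are also familiar from learning with few rounds [16]; see also [17]. The main new argument is the lower bound. It allows overlapping pools, mixtures of high-risk and low-risk samples, and arbitrary dependence created by earlier outcomes.

## ALGORITHMS AND RESULTS

### Basics of Group Testing with Dilution

Each of $n$ individuals is infected independently with probability $p$. A *test* consists of a pool $G$ and an integer dilution $g\ge\max(1,|G|)$. Each member supplies a fraction $1/g$ of the volume, and any remainder is buffer. Test errors are independent. The prevalence and the response of the assay are known, and a sample may be used any number of times.

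An *$r$-stage scheme* chooses the tests of each stage from the outcomes of earlier stages, possibly at random. For $r=\infty$ it may use any almost surely finite number of stages. It finally declares some individuals infected.

Fix $\beta\in(0,1)$. We require that the expected numbers of false negatives and of false positives are each at most $\beta np$. Let $T$ be the number of tests, and let $\mathcal T_r=\mathcal T_r(p,\beta)$ be the infimum of $\mathbb E[T]/n$ over all $n$ and all such schemes.

We first consider assays whose outcome has law $W_g^1$ if the pool contains an infected individual and law $W_g^0$ otherwise. The outcome alphabet is any finite set. Let $J_g(a)$ be the mutual information of this channel when the pool is infected with probability $a$, and let $c(g)=\max_aJ_g(a)$. Logarithms are natural, and $c(m)$ means $c(\lceil m\rceil)$ for real $m>0$.

For $A\ge1$ and $0<d<1$, the assay is *$(A,d)$-admissible* if the following hold whenever $g'\ge g$:

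1. The channel $W_{g'}$ can be obtained by randomly post-processing the output of $W_g$.
2. $c(g')\ge A^{-1}(g/g')^d\,c(g)>0$.

The assay may produce false positives and may depend on $p$. The information in the best first-stage test is
$$C=\max_{g\ge1}J_g\big(1-(1-p)^g\big).$$

### A Multistage Scheme and Its Optimality

Choose a *chain* of sizes $1/p=m_0\ge m_1\ge\dots\ge m_r=1$. The scheme has three steps.

- Divide the population into blocks containing a large constant number of infections on average. Divide each block into groups of about $m_1$ individuals.
- In stage 1, test random unions of groups within each block and decode which groups are infected.
- In stage $j\ge2$, split each surviving set into parts of about $m_j$ individuals. Find its infected part by testing random unions of these parts.

Stage $j$ acquires about $\log(m_{j-1}/m_j)$ nats per infected individual. Later stages acquire them more cheaply because their pools are smaller. This suggests the cost
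$$F_r=\inf_{\text{chains}}\left\{\frac{\log(m_0/m_1)}{C}+\sum_{j=2}^r\frac{\log(m_{j-1}/m_j)}{c(m_{j-1})}\right\},\qquad F_\infty=\inf_rF_r .$$

**Theorem 1.** *Fix $A\ge1$, $d,\beta\in(0,1)$ and $\epsilon>0$. There is a constant $K$ such that, for every $p\le1/K$, every $(A,d)$-admissible assay and every $r\in\{1,2,\dots,\infty\}$,*
$$\left|\frac{\mathcal T_r}{p}-(1-\beta)F_r\right|\le\epsilon F_r+\frac KC. \tag{1}$$
*Moreover, the following hold as $p\to0$, uniformly over these assays.*

*(a) For every fixed finite $r$, $\mathcal T_r=(1-\beta+o(1))\,pF_r$.*

*(b) $\mathcal T_r\asymp pF_r$ uniformly in $1\le r\le\infty$.*

*(c) $F_\infty=\int_1^{1/p}\frac{dm}{m\,c(m)}+O(1/C)$.*

For a fixed assay that does not depend on $g$, every $F_r$ is asymptotic to $\log(1/p)/c(1)$, and extra stages gain nothing to first order. Dilution changes this conclusion.

### Hwang's Model

In Hwang's model, as stated in [5], an uninfected pool always tests negative. An infected pool tests positive with probability
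$$s(g)=\frac{p}{1-(1-p)^{g^d}} .$$
Put $\Lambda_0=1/p$, $\Lambda_j=\max\{1,\log\Lambda_{j-1}\}$ and $\Lambda_\infty=1$. Thus $\Lambda_r=\log^{(r)}(1/p)$ for fixed $r$ and small $p$. Let $\log^*(1/p)$ be the least $j$ with $\Lambda_j=1$.

**Corollary 2.** *Fix $d,\beta\in(0,1)$ in Hwang's model, and let*
$$C_d=\max_{\lambda>0}\ \lambda^{-d}(1-e^{-\lambda})\log\frac1{1-e^{-\lambda}} .$$
*As $p\to0$,*
$$\mathcal T_1\sim\frac{1-\beta}{C_d}\,p^{1-d}\Lambda_1,\qquad \mathcal T_r\sim\frac{1-\beta}{d\,C_d}\,p^{1-d}\Lambda_r\quad\text{for each fixed finite }r\ge2 .$$
*Also $\mathcal T_r\asymp p^{1-d}\Lambda_r$ uniformly in $1\le r\le\infty$. In particular, $\mathcal T_r=O(\mathcal T_\infty)$ if and only if $r\ge\log^*(1/p)-O(1)$.*

A constant false positive rate doubles the effective exponent. Suppose that uninfected pools test positive with a fixed probability $f\in(0,1)$, and infected pools with probability $f+(1-f)g^{-d}$. For $0<d<1/2$, the same proof gives $\mathcal T_r\asymp p^{1-2d}\Lambda_r$.

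With fixed $d$, the sensitivity at pool size $1/p$ tends to zero. The next corollary treats milder dilution, where this sensitivity tends to a constant $s_0$. Here Theorem 1 also gives the fully adaptive constant. Let $\zeta(s)=\log\big(1+s(1-s)^{(1-s)/s}\big)$ be the capacity of a binary test with sensitivity $s$ and no false positives.

**Corollary 3.** *Fix $s_0,\beta\in(0,1)$ and choose $d$ in Hwang's model so that $p^d=s_0$. For every $1\le r\le\infty$, we have $\mathcal T_r\sim(1-\beta)f_r\,p\log(1/p)$ as $p\to0$, where*
$$f_r=\min_{1=x_0\ge\dots\ge x_r=0}\ \sum_{j=1}^r\frac{x_{j-1}-x_j}{\zeta(s_0^{x_{j-1}})},\qquad f_\infty=\int_0^1\frac{dx}{\zeta(s_0^x)} .$$
*The sequence $f_r$ is strictly decreasing.*

For $s_0=1/2$, the values $f_1$, $f_2$ and $f_\infty$ are approximately $4.5$, $3.6$ and $2.9$. Without dilution, all three equal $1/\log2\approx1.44$.

### Semi-Quantitative Tests with a Sigmoid FNR

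In [5], the FNR of a test is $[1+\exp((a-Ct)/b)]^{-1}$, and $Ct$ decreases by a calibration slope $\kappa$ for each tenfold increase in concentration. We treat $a$ as a fixed property of the assay. In suitable units, a pool with total load $x$ then amplifies with probability
$$\frac{(x/g)^d}{1+(x/g)^d},\qquad d=\frac{\kappa}{b\log10}.$$
The values reported in [5] are $b=2.145$ and $\kappa\log_{10}g=2.895$, for data with pools of sizes 8 and 5. They give $d\approx0.65$ for $g=8$ and $d\approx0.84$ for $g=5$. In either case $d<1$.

Let the loads of infected individuals be independent, with a known law $\mu$ whose support $\Omega\subset(0,\infty)$ is finite. Write $\bar v$ for its mean and $\mu_{\min}$ for its smallest probability.

A test that does not amplify has outcome $0$. Otherwise its $Ct$ value is corrected for dilution, as in [5], and perturbed by a centered Gaussian error of fixed variance, possibly zero. Fixed thresholds then convert it into a score $y\in\{1,\dots,L\}$. Let $Q(y\mid x)$ be the law of the score, and put $w_y(x)=x^dQ(y\mid x)$, with $w_y(0)=0$.

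Let $N_v$, $v\in\Omega$, be independent Poisson variables with means $\lambda\mu(v)$, and let $S=\sum_vvN_v$. Write $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. For nonempty $B\subseteq\Omega$, define
$$\Gamma_B(\lambda)=\lambda^{-d}\sum_{y=1}^L\mathbb E\operatorname{Ent}\big(w_y(S)\,\big|\,(N_v)_{v\notin B}\big),\qquad C_{\rm SQ}=\sup_\nu\min_B\frac{\int\Gamma_B\,d\nu}{\mu(B)} .$$
The supremum is over finitely supported probability measures on $(0,\infty)$.

Finally, let $\mathcal T_{\rm ind}$ be the optimum over two-stage schemes whose second stage contains only individual tests. This class contains Dorfman's scheme and the scheme of [5].

**Theorem 4.** *Fix $d,\beta\in(0,1)$, the load law $\mu$ and the scoring rule. Then $0<C_{\rm SQ}<\infty$. Let $(\mathcal T,\Lambda)$ be one of the pairs*
$$(\mathcal T_1,\ \Lambda_1),\qquad(\mathcal T_{\rm ind},\ (1-d)\Lambda_1),\qquad(\mathcal T_r,\ \Lambda_r/d)\ \text{ with fixed finite }r\ge2 .$$
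*As $p\to0$,*
$$1-\frac\beta{\mu_{\min}}-o(1)\ \le\ \frac{C_{\rm SQ}\,\mathcal T}{p^{1-d}\Lambda}\ \le\ 1+o(1).$$
*Also $\mathcal T_\infty\asymp p^{1-d}$. If $C_{\rm bin}$ denotes the constant for $L=1$, then*
$$C_{\rm bin}\le C_{\rm SQ}\le C_{\rm bin}+\frac{\bar v^{\,d}\log L}{\mu_{\min}} .$$

The upper and lower bounds on $\mathcal T$ meet as $\beta\to0$. Thresholds improve the constant at most logarithmically in their number. Each further pooled stage changes the order of growth.

### Steep Dilution

Some restriction on the rate of decay is necessary. Consider any fixed sensitivity curve $s(g)$ with $s(1)>0$ and no false positives. Let $\tau(\beta)$ be the infimum of $\mathbb E\sum_j1/g_j$ over random finite lists $(g_j)$ of pool sizes, possibly empty, that satisfy $\mathbb E\prod_j(1-s(g_j))\le\beta$.

**Proposition 5.** *For such an assay and fixed $\beta\in(0,1)$, both $\mathcal T_{\rm ind}$ and $\mathcal T_\infty$ tend to $\tau(\beta)$ as $p\to0$. The limit is positive if and only if $\sup_g g\,s(g)<\infty$.*

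Thus, when $s(g)=O(1/g)$, multiple pooling followed by individual retests is already asymptotically optimal among all adaptive schemes.

## Discussion

The rate at which sensitivity falls determines which design is appropriate. Under the steep decay of Proposition 5, the two-stage architecture used in [5] is asymptotically optimal. Under the slower power laws of Hwang's model and the fitted sigmoid, each added stage saves an unbounded factor. Even the mild dilution of Corollary 3 makes every stage useful.

These are asymptotic statements, and they do not prescribe a protocol at a prevalence of a few percent. They assume independent errors and no limit on the number of aliquots. A fitted power law with $d<1$ also cannot remain physically valid far below one molecule per reaction. Corollary 3 avoids this extrapolation, because its schemes use only pools with sensitivity at least $s_0-o(1)$.

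We have not determined the fully adaptive leading constant for fixed $d$, or the exact dependence on $\beta$ in Theorem 4.

## Methods

The proofs, given in the Supplementary Information, use three tools. The letter $K$ denotes a constant that may change between occurrences. It depends only on fixed parameters, and never on $p$, $n$ or the scheme.

### Entropy inequalities

The first lemma collects standard estimates; compare [18].

**Lemma 6.** *(a) For a random variable $f\ge0$ and constants $u\ge0$ and $\gamma\in(0,1)$,*
$$\operatorname{Var}f\le\operatorname{Ent}(f^2)\le K_\gamma\big(\mathbb E|f-u|^{2/\gamma}\big)^\gamma .$$
*(b) If $dP/dP'\le R$, then $\mathbb E_P\log^2(dP/dP')\le K_R\,\mathrm{KL}(P\|P')$.*

*Proof.* Put $\alpha=2/\gamma$ and $\phi(z)=z^2\log z^2-z^2+1$. Then $\operatorname{Ent}(f^2)=\inf_{b>0}\mathbb E[b^2\phi(f/b)]$, and for $z\ge0$,
$$(z-1)^2\le\phi(z)\le K_\gamma\big((z-1)^2+|z-1|^\alpha\big).$$
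This gives the lower bound in (a). For the upper bound we may assume $0<\eta=\|f-u\|_\alpha<\infty$. Take $b=u+\eta$, so that $b\ge\eta$ and $\|f-b\|_\alpha\le2\eta$.

Part (b) follows from $z^2\log^2(z^2)\le K_R\,\phi(z)$ on $[0,\sqrt R]$. ∎

### Accounting for information

An *observer* knows the random seed of a scheme and sees all its outcomes. After each stage, she is also told the loads of some individuals, one at a time. Each individual is chosen as a function of what she has already seen. In the setting of Theorem 1, the load is simply the infection indicator. The scheme does not see these disclosures.

For a disclosure, let $q$ be her conditional probability, just beforehand, that the individual is infected. For a test $t$, let $I_t$ be the mutual information between the loads and its outcome, under her conditional law at the start of its stage. Write $\mathrm{kl}$ for the binary relative entropy.

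**Lemma 7.** *For every $j\le\infty$, summing over the first $j$ stages and the disclosures that follow them,*
$$\mathbb E\sum_{\text{disclosures}}\mathrm{kl}(q\|p)\le\mathbb E\sum_tI_t .$$

*Proof.* Let $\Phi$ be the relative entropy of her conditional law of the undisclosed loads with respect to their product prior. It starts at zero, and it is nonnegative and bounded.

A stage increases $\Phi$ in expectation by the mutual information between the loads and all outcomes of the stage. This is at most $\sum_tI_t$, since the outcomes are independent given the loads.

By the chain rule, a disclosure decreases $\Phi$ in expectation by the relative entropy of the disclosed coordinate. This is at least $\mathrm{kl}(q\|p)$. The claim follows for finite $j$, and monotone convergence gives $j=\infty$. ∎

We combine Lemma 7 with the variational bound
$$\mathrm{kl}(q\|p)\ge qu-pe^u\qquad(u\in\mathbb R). \tag{2}$$
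In particular, $\mathrm{kl}(q\|p)\ge q(u-1)$ when $q\ge pe^u$.

An observer *uses threshold $\pi$* if she repeatedly requests the first undisclosed individual with $q\ge\pi$, updating after each answer, until none remains. The declared set is known to her and has expected size at most $2np$. Therefore, if her final threshold is $\pi$,
$$\mathbb E\,\#\{\text{individuals who are infected, declared infected and undisclosed}\}\le2\pi np. \tag{3}$$

### Decoding a block

Suppose that $k$ of $M$ groups contain one infected individual each, and the others contain none. The vector of the $k$ loads belongs to a fixed finite list $\mathcal V$, whose members may have different lengths.

Test $t$ includes each group independently with probability $\vartheta_t\in[\theta,1-\theta]$, where $\theta>0$ is fixed. Its outcome depends on the total load through a known channel. Let $\xi_t\in\{0,1\}^k$ record which infected groups it includes. For $U\subseteq\{1,\dots,k\}$, put $I_t(U)=I(\xi_{t,U};Y_t\mid\xi_{t,U^c})$.

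**Lemma 8.** *Fix $\epsilon>0$. Suppose that*
$$\sum_tI_t(U)\ge(1+\epsilon)|U|\log M \tag{4}$$
*for every member of $\mathcal V$ and every $U$ that is a union of complete classes of equal load. Then a decoder that knows only $\mathcal V$ and the channels finds exactly the infected groups with probability $1-o(1)$ as $M\to\infty$. This holds uniformly in the channels and the number of tests.*

*Proof.* We have $I_t(U)=H(\xi_{t,U})+H(\xi_{t,U^c}\mid Y_t)-H(\xi_t\mid Y_t)$, so $I_t$ is submodular. It depends only on how many members of each load class lie in $U$. It is therefore concave in each of these counts separately, and (4) extends to every $U$.

For each $v\in\mathcal V$ and each ordered tuple of distinct groups of the same length, with inclusion vectors $\xi'_t$, compute
$$\imath_U=\sum_t\log\frac{P_t^v(Y_t\mid\xi'_t)}{P_t^v(Y_t\mid\xi'_{t,U^c})}.$$
Here $P^v_t$ is the law under the hypothesis that the tuple has loads $v$, and $0/0$ is read as $0$. Accept the tuple if $\imath_U\ge(1+\epsilon/2)|U|\log M$ for all nonempty $U$. Output every group that occurs in an accepted tuple.

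For the true tuple and loads, each ratio is at most $\theta^{-k}$. By Lemma 6(b), the variance of $\imath_U$ is at most a constant times its mean. Chebyshev's inequality shows that this tuple is rejected with probability $O(1/\log M)$.

Now consider a tuple whose uninfected groups occupy the positions $U\ne\emptyset$. Their inclusion indicators are independent of the outcomes and the other indicators. Hence $\mathbb Ee^{\imath_U}\le1$, even if $v$ is wrong. The tuple is accepted with probability at most $M^{-(1+\epsilon/2)|U|}$, and there are $O(M^{|U|})$ such tuples. ∎

## 1 Supplementary Information

### 1.1 Estimates for admissible assays

In Sections 1.1–1.4, put $\gamma=(1+d)/2$. Constants in these sections do not depend on $r$.

Since $\lceil m'\rceil\le\lceil m'/m\rceil\lceil m\rceil$, admissibility gives
$$c(m')\le c(m)\le2A(m'/m)^d\,c(m')\qquad(0<m\le m'). \tag{5}$$

Let $H_g=\sum_y\big(\sqrt{W_g^1(y)}-\sqrt{W_g^0(y)}\big)^2$. For a Bernoulli$(a)$ variable $X$, we have $J_g(a)=\sum_y\operatorname{Ent}(W_g^X(y))$. Lemma 6(a) therefore gives
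$$a(1-a)H_g\le J_g(a)\le K\min(a,1-a)^\gamma H_g,\qquad\text{and hence}\quad H_g\asymp c(g). \tag{6}$$

Define $\psi(g,\pi)=\sup\{J_g(a):a\le\min(1,g\pi)\}$. By (5) and (6),
$$\psi(g,\pi)\le K\min(1,g\pi)^\gamma c(g)\le K\min(1,g\pi)^{\gamma-d}c(1/\pi). \tag{7}$$

Let $p\le1/2$. Taking $g=\lceil1/p\rceil$ in (6) shows that $C\ge c(1/p)/K$. On the other hand, $J_g(1-(1-p)^g)$ is at most $K(gp)^{\gamma-d}c(1/p)$ when $gp\le1$, and at most $Ke^{-\gamma gp}c(1/p)$ when $gp\ge1$. So the maximum defining $C$ is attained at some $g_*$, and
$$pg_*\asymp1,\qquad C\asymp c(1/p)\asymp c(g_*). \tag{8}$$

### 1.2 The lower bound in Theorem 1

We attach a chain to almost every infected individual that the scheme finds. We then show that the tests must pay for all these chains.

**Nested observers.** Fix $\epsilon\in(0,1)$ and a large constant $\Delta_0$. For small $p$, choose $\Delta\in[\Delta_0,\Delta_0+1)$ so that $N=\log(1/p)-\Delta-1$ is a positive integer. Put
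$$\pi_\ell=pe^\ell,\qquad M_\ell=e^{N-\ell},\qquad\text{so that}\quad M_{\ell-1}=e^{-\Delta}/\pi_\ell .$$

Introduce observers $1,\dots,N$. After each stage they act in the order $N,N-1,\dots,1$. Observer $\ell$ uses threshold $\pi_\ell$, and her answers are also given to observers $1,\dots,\ell-1$. Each observer knows everything known to those above her, so she can predict their requests. Lemma 7 thus applies to each observer, counting only the disclosures that are new to her.

Let $X_i$ be the infection indicator of individual $i$. Let $\ell_i(j)$ be the highest observer who knows $X_i$ after stage $j$, or $0$ if there is none. For $0\le\ell\le N$, let $R_i(\ell)$ be the first term of $\ell_i(1),\ell_i(2),\dots$ that is at least $\ell$, or $0$ if there is none.

Higher observers act first. Hence, when observer $\ell$ first learns $X_i$, the request comes from observer $R_i(\ell)$.

**One inequality per observer.** Each request by observer $\ell'$ concerns an individual who is new to her and is infected with conditional probability at least $\pi_{\ell'}$. She therefore makes at most $np/\pi_{\ell'}=ne^{-\ell'}$ requests in expectation.

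Consider a disclosure that is new to observer $\ell$ and was requested by $\ell'$. Observer $\ell$ knows $\ell'$ before hearing the answer. Apply (2) to her conditional probability $q$, with $u=(1-\epsilon)\ell'$. The terms $qu$ sum in expectation to $(1-\epsilon)\mathbb E\sum_iX_iR_i(\ell)$. The terms $pe^u$ sum in expectation to at most
$$\sum_{\ell'\ge1}ne^{-\ell'}\,pe^{(1-\epsilon)\ell'}\le np/\epsilon .$$

A first-stage test has $I_t\le C$. A later test has $I_t=0$ if it contains someone she knows to be infected. Otherwise its pool is infected with probability at most $g_t\pi_\ell$, so $I_t\le\psi(g_t,\pi_\ell)$. This step uses only a union bound and needs no independence.

Let $T^{(1)}$ be the number of first-stage tests. For $1\le\ell\le N$, Lemma 7 gives
$$(1-\epsilon)\,\mathbb E\sum_iX_iR_i(\ell)\le C\,\mathbb ET^{(1)}+\mathbb E\sum_{t\text{ after stage }1}\psi(g_t,\pi_\ell)+\frac{np}\epsilon. \tag{9}$$
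For $\ell=0$, inequality (9) holds without the middle term on the right. To see this, stop observer 1 after the first stage.

**Combining the inequalities.** Put $h_0=1/C$, $h_\ell=1/c(M_{\ell-1})$ for $1\le\ell\le N$, and $h_{N+1}=0$. For large $\Delta_0$, (8) gives $M_0\le g_*$, so $C\le c(g_*)\le c(M_0)$. The weights $\omega_\ell=h_\ell-h_{\ell+1}$ are therefore nonnegative, and they sum to $1/C$.

We claim that, for every $g$,
$$\sum_{\ell=1}^N\omega_\ell\,\psi(g,\pi_\ell)\le1+Ke^{-\gamma\Delta}. \tag{10}$$
The indices with $M_{\ell-1}\le g$ form a final segment of total weight at most $1/c(g)$. They contribute at most $1$, since $\psi(g,\pi_\ell)\le c(g)$. Every other index has $g\pi_\ell<e^{-\Delta}$, and (5) and (7) give
$$\omega_\ell\,\psi(g,\pi_\ell)\le K\left(\frac{e^{-\Delta}}{g\pi_\ell}\right)^d(g\pi_\ell)^\gamma .$$
Since $\gamma>d$, these terms form a geometric series with sum at most $Ke^{-\gamma\Delta}$. This proves (10).

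Suppose that individual $i$ eventually becomes known to observer $N$. The sizes $m_j=M_{\ell_i(j)}$, up to that stage, form a chain with at most $r$ steps. Summing the weights gives
$$\sum_{\ell=0}^N\omega_\ell R_i(\ell)=\frac{\ell_i(1)}C+\sum_{j\ge2}\frac{\ell_i(j)-\ell_i(j-1)}{c(m_{j-1})}\ge F_r-\frac{\Delta+1}C .$$
By (3), with $\pi_N=e^{-\Delta-1}$, the expected number of such infected individuals is at least $(1-\beta-e^{-\Delta})np$. Multiply (9) by $\omega_\ell$, sum over $\ell$, and use (10):
$$(1-\epsilon)(1-\beta-e^{-\Delta})\,np\left(F_r-\frac{\Delta+1}C\right)\le(1+Ke^{-\gamma\Delta})\,\mathbb ET+\frac{np}{\epsilon C}.$$
Taking $\Delta_0$ large and rescaling $\epsilon$ proves the lower bound in (1).

**A second bound.** Let a single observer use threshold $pe^2$. Every disclosure has $\mathrm{kl}(q\|p)\ge q$. Every test has $I_t\le KC$, by (5), (7) and (8). Lemma 7 and (3) give $(1-\beta-2e^2p)np\le KC\,\mathbb ET$. Hence, for small $p$,
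$$\mathcal T_\infty\ge\frac p{KC}. \tag{11}$$

### 1.3 The upper bound in Theorem 1

Choose a small $\epsilon$, then a large $k_0$, then a large $\Delta$, and let $p\le e^{-\Delta}$. The constants in $O(\epsilon)$ depend only on $A$ and $d$.

**Preparing the chain.** Start with a finite chain of at most $r$ steps and cost at most $(1+\epsilon)F_r$. Replace each $m_j$, $j\ge1$, by $\min(m_j,e^{-\Delta}/p)$. This adds at most $\Delta/C$ to the first term of the cost and increases no other term.

Keep $m_1$ and the final term. Going through the intermediate terms in order, delete each one whose capacity is less than $1+\epsilon$ times that of the last term kept. The cost grows by a factor of at most $1+\epsilon$. After renumbering, every nonfinal term with $j\ge1$ satisfies
$$c(m_j)\ge(1+\epsilon)^{j-1}c(1/p). \tag{12}$$

**The first stage.** Take $M=\lceil k_0/(p\lceil m_1\rceil)\rceil$ groups of size $\lceil m_1\rceil$, and let $n=M\lceil m_1\rceil$. Then
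$$k_0\le np\le k_0+1,\qquad k_0e^\Delta/2\le M\le2k_0m_0/m_1 .$$
With probability $1-O(\epsilon)$, the number $k$ of infections lies within $\epsilon k_0$ of $k_0$, and the infections occupy distinct groups.

Each test includes each group independently with probability $\vartheta=(1-\epsilon)g_*/n$ and is run at dilution $g_*$. By (8), $\vartheta\asymp1/k_0$. A pool with more than $g_*$ members is replaced by an empty pool. For each test this happens with probability at most $K/M$, by Chebyshev's inequality.

First consider the ideal experiment in which oversized pools are also read through $W_{g_*}$. The probability that a pool is infected is $1-(1-\vartheta)^k$. This is within $O(\epsilon)$ of $1-(1-p)^{g_*}$, which is bounded away from $0$ and $1$. Since $J_{g_*}$ is concave and nonnegative, each test carries information at least $(1-O(\epsilon))C$. There is only one load class, so Lemma 8 applies with
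$$T^{(1)}=(1+O(\epsilon))\,\frac{k_0\log M}{C} .$$

Given the infections, the tests are independent in both experiments. The squared Hellinger distance between the experiments is thus at most $KT^{(1)}H_{g_*}/M\le K(\log M)/M$. For large $\Delta$, the real first stage therefore succeeds with probability $1-O(\epsilon)$. If it returns more than $(1+\epsilon)k_0$ groups, we stop and declare everyone healthy.

**Later stages.** In stage $j$, split each surviving set into $M'_j=\lceil m_{j-1}/m_j\rceil$ parts of size at most $\lceil m_j\rceil$. Run all its tests at dilution $\lceil m_{j-1}\rceil$. Include each part independently with the capacity-achieving probability, which is bounded away from $0$ and $1$ by (6).

Put $\delta_j=\epsilon/(k_0j^2)$. Keep one part whose statistic $\imath$, defined as in Lemma 8 with $k=1$, exceeds $\log(2M'_j/\delta_j)$, if there is such a part.

Suppose that the set contains exactly one infection. By Markov's inequality, some wrong part passes with probability at most $\delta_j/2$. For the right part, the variance of $\imath$ is at most a constant times its mean. By Chebyshev's inequality, it fails with probability at most $\delta_j/2$ if the number of tests is
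$$\frac{(1+\epsilon)\log(m_{j-1}/m_j)+Kj^2}{c(m_{j-1})}.$$
By (12) and (8), the terms $Kj^2/c(m_{j-1})$ sum to at most $K/C$.

**Conclusion.** The scheme uses at most $(1+O(\epsilon))np\,(F_r+K/C)$ tests and declares at most $2k_0$ individuals infected. With probability $1-O(\epsilon)$, it is exactly correct and finds at least $(1-\epsilon)k_0$ infections. Both expected error counts are therefore $O(\epsilon)np$.

Run this scheme with probability $1-\beta+O(\epsilon)$, and otherwise declare everyone healthy. This meets both error constraints and, after rescaling $\epsilon$, completes the proof of (1).

### 1.4 Evaluating the cost

**Parts (b) and (c) of Theorem 1.** In any chain, the steps starting at sizes at least $1/(ep)$ cover at least one nat. By (5) and (8), each nat in these steps costs at least $1/(KC)$. So $CF_r\ge1/K$. Together with (1) and (11), this proves (b).

For (c), taking $m_1=m_0$ and refining the chain shows that $F_\infty$ is at most the integral. Conversely, each term after the first dominates the corresponding part of the integral. The first term dominates its part over $m\le g_*$, where $c(m)\ge C$. The part over $g_*\le m\le1/p$ is $O(1/C)$ by (8).

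**Part (a).** We have $CF_1=\Lambda_1$. For $r\ge2$, consider a chain of cost $f/C$, and put $u_j=\log(m_0/m_j)$. By (5) and (8),
$$u_1\le f,\qquad u_j-u_{j-1}\le Kfe^{du_{j-1}},\qquad u_r=\Lambda_1 .$$
Let $y_j=du_j+\log(2Kf+e)\ge1$. Then $y_j\le y_{j-1}+e^{y_{j-1}}/2\le e^{y_{j-1}}$.

Since $y_r\ge d\Lambda_1$, we get $y_{r-1}\ge\Lambda_2-\log(1/d)$. The map $x\mapsto\max\{1,\log x\}$ is nondecreasing and 1-Lipschitz, so iterating gives $y_1\ge\Lambda_r-\log(1/d)$. It follows that
$$CF_r\ge\Lambda_r/d-O(\Lambda_{r+1}). \tag{13}$$
Thus $CF_r\to\infty$ for fixed $r$, and (a) follows from (1). ∎

**Power laws.** Suppose in addition that $c(m)\asymp m^{-d}$ on $[1,1/p]$. For finite $r\ge2$, choose
$$u_j=\min\{\Lambda_1,\ (\Lambda_{r-j+1}+\Lambda_{r-j+2})/d\}\qquad(1\le j\le r).$$
Put $i=r-j+1$. A step $j\ge2$ of positive length has $\Lambda_i>1$, and it costs at most
$$\frac KC\,u_je^{-du_{j-1}}\le\frac K{C\Lambda_{i+1}} .$$
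The sum of $1/\Lambda_{i+1}$ over indices with $\Lambda_i>1$ is bounded. With (13), this gives
$$CF_r=\Lambda_r/d+O(\Lambda_{r+1})\quad(2\le r<\infty),\qquad CF_r\asymp\Lambda_r\quad(1\le r\le\infty). \tag{14}$$

**Proof of Corollary 2.** A test with sensitivity $s$ and no false positives has
$$J(a)=\operatorname{Ent}(sX)+\operatorname{Ent}(1-sX)=s\,a\log(1/a)+O(s^2).$$
Its capacity is at least $s/e$, by the first term. It is at most $s\log2$, by comparison with an erasure channel.

In Hwang's model, $s(g)$ is nonincreasing, $g^ds(g)$ is nondecreasing, and $g^{-d}\le s(g)\le g^{-d}+p$. The assay is therefore $(2,d)$-admissible, and $c(m)\asymp m^{-d}$ on $[1,1/p]$. By (8) and the expansion of $J$, we have $C\sim C_dp^d$. Now apply Theorem 1 and (14). ∎

The variant with false positives has $H_g\asymp g^{-2d}$. A larger dilution is simulated by sometimes replacing the outcome with a fresh Bernoulli$(f)$ variable. So (14) applies with exponent $2d$.

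**Proof of Corollary 3.** For small $p$, the assay is $(2,1/2)$-admissible. Uniformly in $x\in[0,1]$, we have $c(p^{-x})\to\zeta(s_0^x)$. Also $C\to\zeta(s_0)$, by (8) and by choosing $g$ to match the optimal input probability. Hence $F_r/\Lambda_1\to f_r$, while $K/C$ stays bounded, and (1) gives the asymptotic formula.

Since $\zeta$ is strictly increasing, splitting an interval of an optimal partition strictly lowers its cost. ∎

### 1.5 Proof of Theorem 4

**The information in one test.** For attainable total loads $x<x'$,
$$\big|\sqrt{w_y(x')}-\sqrt{w_y(x)}\big|\le K(x'-x)^{d/2}. \tag{15}$$
This is immediate for $x=0$. Otherwise the left side is at most
$$(x'-x)^{d/2}+x^{d/2}\big|\sqrt{Q(y\mid x')}-\sqrt{Q(y\mid x)}\big| .$$
With Gaussian error, the last difference is at most the Hellinger distance between two shifted Gaussians. That distance is at most $K\min\{1,(x'-x)/x\}\le K((x'-x)/x)^{d/2}$.

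Without error, the difference vanishes unless a threshold separates $x$ and $x'$. In that case $x$ is bounded above and $x'-x$ is bounded below, because a bounded interval contains only finitely many attainable totals. This proves (15).

Next, for any law of the total load $S$,
$$I(S;Y)\le g^{-d}\sum_{y=1}^L\operatorname{Ent}(w_y(S)). \tag{16}$$
To see this, put $z=(1,g^{-d}w_1(S),\dots,g^{-d}w_L(S))$ and $\bar z=\mathbb Ez$, and let $|z|\ge1$ be the sum of the entries of $z$. The outcome has conditional law $z/|z|$, and
$$\mathrm{KL}\Big(\frac z{|z|}\Big\|\frac{\bar z}{|\bar z|}\Big)\le|z|\,\mathrm{KL}\Big(\frac z{|z|}\Big\|\frac{\bar z}{|\bar z|}\Big)\le\sum_{y=0}^L\Big(z_y\log\frac{z_y}{\bar z_y}-z_y+\bar z_y\Big).$$
The expectation of the left side is at least $I(S;Y)$, which proves (16).

Suppose that every undisclosed individual is infected with conditional probability at most $\pi$. Write $S=x_0+Z$, where $x_0$ is the disclosed load in the pool and $\mathbb EZ\le Kg\pi$. Apply Lemma 6(a) with $\gamma=d$ and $u=\sqrt{w_y(x_0)}$. With (15) and (16), this gives
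$$I_t\le Kg^{-d}(\mathbb EZ)^d\le K\pi^d. \tag{17}$$
This bound also covers pools to which known positive samples have been added. For an individual test, the same lemma gives $I_t\le K_\gamma\pi^\gamma$ for every $\gamma<1$.

**First-stage tests.** For a pool of $\lambda/p$ individuals, define $\Gamma_B^p(\lambda)$ like $\Gamma_B(\lambda)$, using the actual multinomial load counts. We claim that, as $p\to0$,
$$\sup_{\lambda\in\{p,2p,\dots\}}\big|\Gamma_B^p(\lambda)-\Gamma_B(\lambda)\big|\to0. \tag{18}$$

Removing the conditioning can only increase either quantity. For $\gamma\in(d,1)$, Lemma 6(a) with $u=0$ gives $\operatorname{Ent}(w_y(S))\le K(\mathbb ES^{d/\gamma})^\gamma\le K\lambda^\gamma$.

Alternatively, take $\gamma=d$ and $u=\mathbb E\sqrt{w_y(S)}$, and let $S'$ be an independent copy of $S$. Jensen's inequality and (15) give $\operatorname{Ent}(w_y(S))\le K(\mathbb E|S-S'|)^d\le K\lambda^{d/2}$.

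Both functions in (18) are therefore at most $K\min(\lambda^{\gamma-d},\lambda^{-d/2})$, for a fixed $\gamma\in(d,1)$. It remains to consider $\lambda\to\lambda_0\in(0,\infty)$. The counts and their conditional laws then converge to the Poisson laws. All moments stay bounded, so the entropy terms converge by uniform integrability. This proves (18), and it also shows that $C_{\rm SQ}<\infty$.

Since $\sum_yw_y(S)=S^d$, the log-sum inequality and the entropy bound $\log L$ give
$$\operatorname{Ent}(S^d)\le\sum_y\operatorname{Ent}(w_y(S))\le\operatorname{Ent}(S^d)+\mathbb E[S^d]\log L .$$
Apply this conditionally and use $\mathbb ES^d\le(\lambda\bar v)^d$. This proves that $C_{\rm SQ}>0$ and gives the comparison with $C_{\rm bin}$.

**Lower bounds.** Write $\mathbb ET=\rho\,np^{1-d}$. We may assume that $\rho\le\Lambda/C_{\rm SQ}$.

Let $\nu$ be the normalized expected counting measure of the values $p|G|$ over nonempty first-stage pools. If there are no such pools, take any $\nu$. Choose $B$ with $\int\Gamma_B\,d\nu\le\mu(B)C_{\rm SQ}$.

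Tell a single observer in advance the identities and loads of all infected individuals with loads outside $B$. The remaining individuals are conditionally independent, with a common prevalence at most $p$. Lemma 7 applies with this prevalence, and the lower bound (2) remains valid for it.

The first-stage design is independent of this side information. By (16) and (18), its total expected information is at most
$$\big(\mu(B)C_{\rm SQ}+o(1)\big)\rho\,np. \tag{19}$$

Fix a small $\delta>0$. The observer uses threshold $pe^{u_j}$ after stage $j$, with $u_j=\Lambda_1-\log(1/\delta)$ for the last stage. By (3), her requests disclose at least $(\mu(B)-\beta-2\delta)np$ infections in expectation. We show in each case that
$$\mu(B)-\beta-2\delta\le\frac{(\mu(B)C_{\rm SQ}+o(1))\,\rho}{u_1-1}+o(1). \tag{20}$$

- For one stage, (20) follows directly from Lemma 7, (2) and (19).
- For individual retests, take $u_1=(1-d-\delta)\Lambda_1$. Choose $\gamma<1$ with $\gamma(d+\delta)>d$. The second stage supplies information at most $K\rho\,np^{1-d}p^{\gamma(d+\delta)}=o(np)$. Every disclosure has relative entropy at least $q(u_1-1)$, so (20) follows.
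- For $r\ge2$, take $u_j=(1-\delta)\Lambda_{r-j+1}/d$ for $j<r$. By (17), the information through stage $j\ge2$ is at most $K\rho\,np\,\Lambda_{r-j+1}^{1-\delta}$. Dividing by $u_j-1$ shows that the requests following stage $j$ disclose at most $K\Lambda_r\Lambda_{r-j+1}^{-\delta}\,np=o(np)$ infections in expectation. Those following stage 1 are bounded using (19), which gives (20).

Letting $p\to0$ and then $\delta\to0$ proves the three lower bounds. The argument for (11), with (17) in place of (7), gives $\mathcal T_\infty\ge p^{1-d}/K$.

**Upper bounds.** Choose $\nu$ attaining at least $(1-\epsilon)C_{\rm SQ}$, and then a large $k_0$. Put $u_1=\Lambda$ and $m_j=e^{-u_j}/p$. Form a block as in Section 1.3, so that $\log M\sim\Lambda$.

Let $\mathcal V$ contain the load vectors in which each load $v$ occurs $k_0\mu(v)\pm k_0^{2/3}$ times. With probability $1-O(\epsilon)$, the infections lie in distinct groups and their loads form a member of $\mathcal V$.

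In a fraction $\nu(\lambda)$ of the tests, include each group with probability $\lambda/k_0$ and use dilution $g=\lceil(1+\epsilon)\lambda n/k_0\rceil$. Ignore oversized pools for the moment.

For fixed $k_0$, the total load takes finitely many values, and $g^d\,\mathbb P(Y=y\mid S)\to w_y(S)$ for $y\ge1$. As $k_0\to\infty$, the included load counts converge to independent Poisson variables, with bounded moments. So, for large $k_0$ and small $p$, the set $U$ of infections with loads in $B$ satisfies
$$I_t(U)\ge(1-O(\epsilon))\,p^d\,\Gamma_B(\lambda).$$
Lemma 8 therefore applies with
$$T^{(1)}=(1+O(\epsilon))\,\frac{k_0\log M}{p^d\,C_{\rm SQ}} .$$
Replacing oversized pools by empty ones matters only if one of them would have amplified. This has probability at most $KT^{(1)}p^d/M\le K(\log M)/M$.

For $r=1$ the groups are individuals, and we are done. For individual retests, each surviving group has $\lceil p^{-d}\rceil$ members. Testing each member a sufficiently large constant number of times costs $O(p^{-d})$ and fails with probability $O(\epsilon)$.

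For $r\ge2$, put $u_j=\Lambda_{r-j+1}/d$ for $j<r$, and $u_r=\Lambda_1$. Split the surviving sets as in Section 1.3, and include each part in each test with probability $1/2$, at dilution $\lceil m_{j-1}\rceil$. Keep a part that lies in every pool that amplifies.

The infected part always qualifies. Each test excludes a given wrong part with probability at least $m_{j-1}^{-d}/K$. Thus $Km_{j-1}^d\log(M'_j/\delta_j)$ tests give error at most $\delta_j=\epsilon/(k_0j^2)$. This number is $O(p^{-d}u_je^{-du_{j-1}})=O(p^{-d})$.

In every case the later stages use $o(T^{(1)})$ tests. The error counts are $O(\epsilon)np$, as in Section 1.3. Letting $\epsilon\to0$ proves the three upper bounds.

For $r=\infty$, take $u_1$ to be a large constant and $m_j=\max(1,m_{j-1}/2)$. The same construction uses
$$O\Big(p^{-d}\sum_{j\ge1}2^{-dj}\log(2j)\Big)=O(p^{-d})$$
tests per block. Hence $\mathcal T_\infty=O(p^{1-d})$. ∎

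### 1.6 Proof of Proposition 5

The function $\tau$ is finite and convex on $(0,\infty)$, so it is continuous.

**Lower bound.** Fix an individual $i$ and put $\Pi_i=\prod_{t\ni i}(1-s(g_t))$. Changing $i$ from healthy to infected affects only tests that contain $i$ and no other infection. These tests are negative when $i$ is healthy. The change therefore multiplies the probability of each previously possible transcript by at least $\Pi_i$. Hence
$$\mathbb P(i\text{ is missed}\mid X_i=1)\ge\mathbb E[\Pi_i\mid X_i=0]-\mathbb P(i\text{ is declared infected}\mid X_i=0).$$

Choose $i$ uniformly, condition on $X_i=0$, and list the dilutions of the tests containing $i$. The error constraints give $\mathbb E\,\Pi_i\le\beta/(1-p)$. Since $\sum_i\sum_{t\ni i}1/g_t\le T$, this random list has expected cost at most $\mathbb ET/(n(1-p))$. Therefore
$$\mathcal T_\infty\ge(1-p)\,\tau\big(\beta/(1-p)\big).$$

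**Upper bound.** By continuity and truncation, there is a distribution on finitely many lists, with rational weights, whose cost is at most $\tau(\beta)+\epsilon$ and whose miss probability is strictly below $\beta$.

Divide a population of suitable size according to these weights. For each entry $g_j$ of a list, partition the corresponding subpopulation into pools of size $g_j$. Retest every member of a positive pool $R$ times individually, and declare the member infected if a retest is positive.

There are no false positives, and for a large constant $R$ the FNR is at most $\beta$. The retests cost $O(p)$ per person. So $\limsup_{p\to0}\mathcal T_{\rm ind}\le\tau(\beta)$.

**Positivity of the limit.** Every feasible random list satisfies
$$1-\beta\le\mathbb E\sum_js(g_j)\le\Big(\sup_gg\,s(g)\Big)\,\mathbb E\sum_j\frac1{g_j}.$$
Conversely, repeating one size $g$ exactly $\lceil\log(1/\beta)/s(g)\rceil$ times is feasible and costs at most $(1+\log(1/\beta))/(g\,s(g))$. So $\tau(\beta)>0$ exactly when $g\,s(g)$ is bounded. ∎
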